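# A Short Correctness Proof for Nonparametric Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric Hamiltonian Monte Carlo (NP-HMC) is a sampler for probabilistic programs that make an unbounded number of random choices. Its correctness proof passes through the operational semantics of a programming language and a variational problem on an infinite-dimensional space. We give an elementary proof that uses neither. Invariance follows from one change of variables, and convergence from a contraction argument inside a single finite-dimensional cube. One of the original hypotheses is not needed. The original conclusion requires one correction: convergence holds from almost every initial trace, but can fail from exceptional ones at arbitrarily small step sizes. It holds from every trace when the Lipschitz constants are bounded across dimensions.

## 1 Introduction

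A probabilistic program with branching and recursion may draw a different number of samples on each run. Its posterior is therefore a distribution on a union of Euclidean spaces. The NP-HMC algorithm of Mak, Zaiser and Ong (2021) explores this union by simulating Hamiltonian dynamics and adding coordinates whenever the program asks for them. Their main result is that the resulting Markov chain leaves the posterior invariant and, for small step sizes, converges to it.

The changing dimension makes their argument long. For invariance, they replace the sampler by an equivalent program, construct an invariant distribution on position-momentum pairs, and identify its marginal by a limiting argument. For convergence, they try to join almost any two traces by one leapfrog trajectory, which they seek by minimising an action on the Fréchet space of real sequences.

In this paper we observe that it is enough to join points of *one small cube in one fixed dimension*. A bounded force cannot prevent the chain from entering this cube. Inside the cube no coordinates are added, and Banach's fixed point theorem supplies the trajectories. The resulting proof uses only textbook analysis and measure theory, and the one fact that it needs about Markov chains is proved along the way.

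**Notation.** For a finite or infinite real sequence $x$, we denote its length by $|x|$, its first $n$ entries by $x^{1..n}$, and its supremum norm by $\|x\|$. The standard normal distribution on $\mathbb R^n$ is $\mathcal N_n$, with density $\varphi_n$. Lebesgue measure is $\mathrm{Leb}$, and $\|\eta\|_{\mathrm{TV}}=\sup_E|\eta(E)|$.

## 2 Tree Representable Functions

Let $\mathbb T=\bigcup_n\mathbb R^n$ be the space of ***traces***, and let $\mu$ be the measure that restricts to $\mathcal N_n$ on each $\mathbb R^n$. A measurable function $w:\mathbb T\to[0,\infty)$ with support $S=\{w>0\}$ is ***tree representable*** if no element of $S$ is a proper prefix of another. We ignore the trivial case in which $S$ consists of the empty trace. The ***target distribution*** is

$$\nu(E)=\frac1Z\int_E w\,\mathrm d\mu,\qquad Z=\int_{\mathbb T} w\,\mathrm d\mu .$$

A subset of $S$ is $\nu$-null exactly when it is Lebesgue-null in each dimension.

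A sequence $x$ has at most one prefix in $S$. We call this prefix $\bar x$ and put $\tau(x)=|\bar x|$, with $\tau(x)=\infty$ if there is none. The ***truncation*** $w_{\le n}(x)=\sum_{k\le n}w(x^{1..k})$, defined for $x\in\mathbb R^n$, equals $w(\bar x)$ if $\tau(x)\le n$ and vanishes otherwise.

## 3 Nonparametric HMC

**Force.** Let $F(x)$ be $\nabla\log w(\bar x)$, padded with zeros to the length of $x$. If the prefix or the gradient does not exist, put $F(x)=0$. If $w$ is differentiable at $\bar x$, then it is positive near $\bar x$. For $x\in\mathbb R^n$ we then have $F(x)=\nabla w_{\le n}(x)/w_{\le n}(x)$, which is the force used by Mak et al.

**Proposal step.** Fix a step size $\epsilon>0$ and a number of steps $L\ge1$, and write $T=L\epsilon$. From the current trace $q\in S$, the algorithm sets $x_0=q$, draws $p_0\sim\mathcal N_{|q|}$, and for $i=1,\dots,L$ computes

$$p_{i-1/2}=p_{i-1}+\tfrac\epsilon2F(x_{i-1}),\qquad x_i=x_{i-1}+\epsilon p_{i-1/2},\qquad p_i=p_{i-1/2}+\tfrac\epsilon2F(x_i).\tag{1}$$

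**Extend.** Immediately after the $i$-th position update, the subroutine $\mathsf{extend}$ repeats the following until $x_i$ has a prefix in $S$. It draws $(a,b)\sim\mathcal N_2$, appends $(a,b)$ to the initial state $(x_0,p_0)$, and appends $(a+i\epsilon b,\,b)$ to the current state $(x_i,p_{i-1/2})$.

**Acceptance.** For $x,p\in\mathbb R^n$ let $h(x,p)=w_{\le n}(x)\varphi_{2n}(x,p)$. The algorithm returns $\bar x_L$ with probability

$$\alpha=\min\{1,\ h(x_L,p_L)/h(x_0,p_0)\},$$

and returns $q$ otherwise. Note that $\alpha>0$ on every run that halts. We write $Q$ for the resulting transition kernel on $S$.

**Assumption.** We adopt the three standing assumptions of Mak et al.

1. The normalising constant satisfies $0<Z<\infty$.
2. Outside a null set, $w$ is continuously differentiable.
3. Almost every infinite sequence has a prefix in $S$, in the sense that $\mathsf{extend}$ halts almost surely.

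*Remark.* Mak et al. introduce Assumption 3 to guarantee halting, without naming the measure behind "almost every". If that measure is taken to be the product of standard normals, halting does not follow. App. B.2 gives an example and extends our proof to that reading.

## 4 Correctness

We state the results here and prove them in App. A and App. B.

**Invariant distribution.** The dimension at the end of a step is the largest dimension requested along the trajectory. Running the trajectory backwards does not change this maximum. Detailed balance therefore holds separately for each final dimension.

**Theorem 1.** *Under Assumptions 1–3, the kernel $Q$ is reversible with respect to $\nu$ for all $\epsilon$ and $L$. In particular, $\nu$ is invariant.*

**Convergence.** Mak et al. impose four further conditions. We state them in the form used in their App. C.4, which takes $A$ to have null complement and spells out the uniformity in (C3).

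- **(C1)** There is a set $A\subseteq\mathbb T$, with null complement and null boundary, on which $w$ is continuously differentiable.
- **(C2)** $\inf_S w>0$.
- **(C3)** There is a constant $M$ with $\|\nabla w_{\le n}/w_{\le n}\|\le M$ for all $n$, wherever this ratio is defined.
- **(C4)** For every $n$, the ratio $\nabla w_{\le n}/w_{\le n}$ has a finite Lipschitz constant $K_n$ on $\{w_{\le n}>0\}\cap A$.

We find a cube $B$ that can be entered in one step from any trace, and from which the next step dominates a multiple of the uniform distribution on $B$. These two facts give convergence.

**Theorem 2.** *Suppose that Assumptions 1–3, (C1), (C3) and (C4) hold. There is $T_0>0$, depending only on $w$, such that the following hold whenever $L\epsilon\le T_0$.*

*(i) For $\nu$-almost every $q\in S$,*

$$\|Q^k(q,\cdot)-\nu\|_{\mathrm{TV}}\to0\quad\text{as }k\to\infty.\tag{2}$$

*Moreover, $\liminf_kQ^k(q,E)>0$ for every $q\in S$ and every $E$ with $\nu(E)>0$. Thus $Q$ is $\nu$-irreducible and aperiodic.*

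*(ii) If $\sup_nK_n<\infty$, in either the Euclidean or the supremum norm, then (2) holds for every $q\in S$.*

Mak et al. deduce (2) for every $q$ from irreducibility and aperiodicity, citing Tierney (1994). Tierney's theorem gives almost every $q$. To obtain every $q$ it requires Harris recurrence, which he establishes for Metropolis kernels whose proposals have densities. An NP-HMC proposal can have atoms, and the stronger claim is false.

**Proposition 3.** *There is a tree representable $w$ satisfying Assumptions 1–3 and (C1)–(C4) with the following property. For $L=2$ and each of a sequence of step sizes tending to zero, (2) fails for some $q\in S$.*

So the exceptional null set in Thm. 2(i) cannot be removed under the original hypotheses, however small $T_0$ is taken.

## 5 Related Work and Conclusion

The closest work is that of Mak et al. (2021), from which we keep three ideas: drawing the random numbers before integrating, the sets $V_n$ below (their "valid states"), and using the bounded force to steer the particle into a box. We use none of their lemmas. Mak et al. (2022) prove invariance for a wider class of samplers, again through an auxiliary program and a distribution on valid states. Crăciun et al. (2026) work directly on an infinite product space, with different samplers that rotate the unvisited coordinates.

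The change of variables in Thm. 1 is the standard argument for Metropolis kernels built from involutions (Tierney, 1998).

In fixed dimension, Cancès et al. (2007) obtain irreducibility from a Lipschitz surjection of momenta onto positions, and we use that device locally. Durmus et al. (2020) assume a globally Lipschitz force. They obtain convergence from almost every point by degree theory, and from every point for smooth potentials and short trajectories. Comparisons with free motion such as Lem. 5 appear there and in Bou-Rabee et al. (2020). These results do not cover discontinuous densities of unbounded dimension.

Lem. 8 is a special case of a known form of Doob's theorem (Kulik and Scheutzow, 2015), and our proof is an analytic version of the independent coupling. The last step of Thm. 2(ii) follows the argument of Tierney (1994, Cor. 2).

**Conclusion.** The convergence of NP-HMC needs no infinite-dimensional analysis. For small step sizes, a bounded force that is Lipschitz on one cube of the support already gives convergence from almost every trace.

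## Appendix A: Proof of Correctness

### A.1 Drawing the Coordinates in Advance

Since $F$ is defined everywhere, (1) assigns a trajectory to any state $z=(x_0,p_0)$ of fixed length, finite or infinite. Define

$$N(z)=\max_{0\le i\le L}\tau(x_i),\qquad V_n=\{z\in\mathbb R^n\times\mathbb R^n:N(z)=n\}.$$

Now draw in advance all the normal variables that a step from $q$ might use. This gives an infinite state $z=(x_0,p_0)$ in which $x_0$ begins with $q$ and all other entries are independent standard normals. Write $z^{1..n}=(x_0^{1..n},p_0^{1..n})$.

**Lemma 4.** *The step halts in dimension $n$ if and only if $N(z)=n$, and this holds if and only if $z^{1..n}\in V_n$. In that case the trajectory of $z^{1..n}$ is the truncation of the trajectory of $z$, and its endpoints are the algorithm's initial and final states.*

*Proof.* Whether $\tau(x)\le n$ depends only on $x^{1..n}$. When it holds, $F(x)$ is $F(x^{1..n})$ padded with zeros. By induction on $i$, as long as $\tau(x_0),\dots,\tau(x_{i-1})\le n$:

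- the first $n$ coordinates of $(x_i,p_{i-1/2})$ are those computed from $z^{1..n}$;
- each later coordinate has moved from its initial value $(a,b)$ to $(a+i\epsilon b,b)$, which is what $\mathsf{extend}$ would append.

Hence the algorithm follows the trajectory of $z$, holding its first $\max_{j\le i}\tau(x_j)$ coordinates after step $i$. The claims follow. ∎

### A.2 Invariant Distribution

*Proof of Thm. 1.* On $\mathbb R^{2n}$ define $\Psi(x_0,p_0)=(x_L,-p_L)$. Each update in (1) translates one of $x,p$ by a measurable function of the other. By Fubini's theorem, $\Psi$ preserves Lebesgue measure. Reading (1) backwards shows that the trajectory of $\Psi z$ visits $x_L,\dots,x_0$ and ends with momentum $-p_0$. So $\Psi$ is an involution, and it maps $V_n$ onto itself.

Let $q\sim\nu$. On the event $|q|\le n$, the truncated state $z^{1..n}$ has Lebesgue density

$$\frac1Z\sum_{k\le n}w(x^{1..k})\,\varphi_{2n}(x,p)=\frac{h(x,p)}Z .$$

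The function $h$ is even in $p$. By Lem. 4, the probability of starting in $E$ and accepting a proposal in $E'$ is therefore

$$\frac1Z\sum_n\int_{V_n}\mathbf 1_E(\bar x_0)\,\mathbf 1_{E'}(\bar x_L)\,\min\{h(z),h(\Psi z)\}\,\mathrm dz .$$

Substituting $\Psi z$ for $z$ shows that this is symmetric in $E$ and $E'$. Rejections contribute the probability of starting in $E\cap E'$ and rejecting, which is also symmetric. Thus $\int_EQ(q,E')\,\nu(\mathrm dq)$ is symmetric in $E$ and $E'$. Taking $E=S$ gives invariance. ∎

Volume preservation also shows that, from almost every $q$, the trajectory almost surely avoids the null set of Assumption 2. Our convention for $F$ on that set therefore has no effect on Thm. 1 or Thm. 2(i).

### A.3 Convergence

By (C3), $\|F\|\le M$ everywhere. We first compare the trajectory with free motion.

**Lemma 5.** *Let $1\le i\le L$.*

*(a) Every trajectory satisfies $\|x_i-x_0-i\epsilon p_0\|\le MT^2/2$.*

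*(b) Consider two trajectories in $\mathbb R^n$ with $x_0=x_0'$ and $p_0-p_0'=\Delta$. Suppose that $\|F(x_j)-F(x_j')\|\le K\|x_j-x_j'\|$ for $0<j<i$, where $KT^2\le1$. Then*

$$\|x_i-x_i'-i\epsilon\Delta\|\le\tfrac12\,i\epsilon\|\Delta\|.$$

*Part (b) holds for any norm on $\mathbb R^n$.*

*Proof.* Summing (1) gives

$$x_i=x_0+i\epsilon p_0+\epsilon^2\Big(\tfrac i2F(x_0)+\sum_{0<j<i}(i-j)F(x_j)\Big).$$

The coefficients in the bracket add up to $i^2/2$, which proves (a).

For (b), we may assume by induction that $\|x_j-x_j'\|\le\frac32j\epsilon\|\Delta\|$ for $0<j<i$. Subtracting the two expansions gives

$$\|x_i-x_i'-i\epsilon\Delta\|\le\tfrac32K\epsilon^3\|\Delta\|\sum_{0<j<i}j(i-j)\le\tfrac14K(i\epsilon)^3\|\Delta\|\le\tfrac12\,i\epsilon\|\Delta\|.\qquad∎$$

**The cube.** By (C1), the interior of $A$ has null complement, so it contains a point $c\in S\cap\mathbb R^m$ for some $m$. Since $w$ is continuous near $c$, there is $r>0$ such that

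$$C=\{x\in\mathbb R^m:\|x-c\|\le2r\}\subseteq S\cap A.$$

By (C4), $F$ is $K$-Lipschitz on $C$ for some $K$. Let $B=\{x\in\mathbb R^m:\|x-c\|\le r\}$, and let $\lambda$ be the uniform distribution on $B$. Choose $T_0>0$ with

$$MT_0^2\le r\qquad\text{and}\qquad KT_0^2\le1,$$

and assume from now on that $T\le T_0$.

**Lemma 6 (Entering the cube).** *For every $q\in S$, we have $Q(q,B)>0$.*

*Proof.* The vector $(x_0+Tp_0)^{1..m}$ is a nondegenerate Gaussian, so it lies within $r/2$ of $c$ with positive probability. On that event, Lem. 5(a) gives $x_L^{1..m}\in B\subseteq S$, and hence $\bar x_L\in B$. The step halts almost surely, and then $\alpha>0$. ∎

**Lemma 7 (Spreading over the cube).** *There is $\delta>0$ such that $Q(q,\cdot)\ge\delta\lambda$ for all $q\in B$.*

*Proof.* Fix $q\in B$ and put $\Pi=\{p\in\mathbb R^m:\|q+Tp-c\|\le3r/2\}$. For $p\in\Pi$, the segment from $q$ to $q+Tp$ stays within $3r/2$ of $c$. By Lem. 5(a), the trajectory of $(q,p)$ stays in $C$. So no coordinates are added, and Lem. 5(b) applies to any two momenta in $\Pi$. In particular, the map $\theta(p)=x_L$ is $\frac32T$-Lipschitz on $\Pi$.

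Given $y\in B$, define $\Lambda(p)=p+(y-\theta(p))/T$. This maps $\Pi$ into itself, because

$$\|q+T\Lambda(p)-c\|\le\|y-c\|+\|q+Tp-\theta(p)\|\le r+r/2.$$

By Lem. 5(b), $\Lambda$ is a contraction with constant $\frac12$. Its fixed point satisfies $\theta(p)=y$. Hence $\theta(\Pi)\supseteq B$, and the Lipschitz bound gives, for every Borel set $E\subseteq B$,

$$\mathrm{Leb}(E)\le(3T/2)^m\,\mathrm{Leb}\{p\in\Pi:\theta(p)\in E\}.$$

The initial and final momenta are bounded uniformly over $q\in B$ and $p\in\Pi$. Also, $w$ is continuous and positive on the compact set $C$. So $\alpha\,\varphi_m(p)\ge\kappa$ for a constant $\kappa>0$, and $Q(q,E)\ge\kappa\,(3T/2)^{-m}\,\mathrm{Leb}(E)$. ∎

It remains to turn these two lower bounds into convergence.

**Lemma 8.** *Let $P$ be a Markov kernel on $S$ that leaves $\nu$ invariant. Suppose that $P(x,\cdot)\ge s(x)\lambda$ for all $x$, where $s\ge0$ is measurable and positive $\nu$-almost everywhere. Then $\|P^k(x,\cdot)-\nu\|_{\mathrm{TV}}\to0$ for $\nu$-almost every $x$.*

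*Proof.* The functions $D_k(x,y)=\|P^k(x,\cdot)-P^k(y,\cdot)\|_{\mathrm{TV}}$ are measurable, since the $\sigma$-algebra is countably generated. They take values in $[0,1]$ and decrease to a limit $D$.

Let $\hat P=P\otimes P$ and $\sigma(x,y)=s(x)s(y)$. Then $R=\hat P-\sigma\cdot(\lambda\otimes\lambda)$ is a nonnegative kernel of total mass $1-\sigma$. An antisymmetric function integrates to zero against $\lambda\otimes\lambda$, so

$$P^{k+1}(x,E)-P^{k+1}(y,E)=\int\big(P^k(x',E)-P^k(y',E)\big)\,R\big((x,y),\mathrm d(x',y')\big).$$

Hence $D_{k+1}\le RD_k$, and in the limit $D\le RD$. By the Cauchy–Schwarz inequality,

$$D^2\le(1-\sigma)\,R(D^2)\le(1-\sigma)\,\hat P(D^2).\tag{3}$$

Integrate (3) against $\nu\otimes\nu$, which is invariant for $\hat P$. This gives $\int\sigma\,\hat P(D^2)\,\mathrm d(\nu\otimes\nu)\le0$. So $\hat P(D^2)=0$ almost everywhere, and (3) gives $D=0$ almost everywhere. Finally, for $\nu$-almost every $x$,

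$$\|P^k(x,\cdot)-\nu\|_{\mathrm{TV}}\le\int D_k(x,y)\,\nu(\mathrm dy)\to0.\qquad∎$$

*Proof of Thm. 2(i).* By Lem. 6 and Lem. 7,

$$Q^2(q,\cdot)\ge s(q)\lambda,\qquad\text{where }s(q)=\delta\,Q(q,B)>0.$$

By Thm. 1, we may apply Lem. 8 to $P=Q^2$. This proves (2) for almost every $q$, because the distance in (2) is nonincreasing in $k$. Since $\lambda\ll\nu$, dominated convergence then gives, for every $q\in S$,

$$Q^{k+2}(q,E)\ge s(q)\int Q^k(y,E)\,\lambda(\mathrm dy)\to s(q)\,\nu(E).\qquad∎$$

*Proof of Thm. 2(ii).* Let $K'=\sup_nK_n$, and decrease $T_0$ so that $K'T_0^2\le1$. We work in the norm to which the $K_n$ refer. For each $n$, the force is $K'$-Lipschitz on $\{w_{\le n}>0\}\setminus H_n$, for some null set $H_n\subseteq\mathbb R^n$.

Fix $x_0\in\mathbb R^n$ and let $\Pi=\{p:(x_0,p)\in V_n\}$. We claim that $\{p\in\Pi:x_i\in H\}$ is null for every null set $H\subseteq\mathbb R^n$ and every $1\le i\le L$. By induction on $i$, we may remove a null set from $\Pi$ so that $x_1,\dots,x_{i-1}\notin H_n$. On what remains, Lem. 5(b) gives

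$$\|x_i-x_i'\|\ge\tfrac12\,i\epsilon\,\|p-p'\|.$$

So $p$ is a Lipschitz function of $x_i$. Lipschitz maps between subsets of $\mathbb R^n$ send null sets to null sets, which proves the claim.

Now start from any $q\in S$. Condition on the infinite position $x_0$, apply the claim to $x_0^{1..n}$ with $i=L$, and sum over $n$ using Lem. 4. This shows that the proposal $\bar x_L$ almost surely avoids any given $\nu$-null subset of $S$.

Let $d(q)=\lim_k\|Q^k(q,\cdot)-\nu\|_{\mathrm{TV}}$. Conditioning on the first step gives $d\le Qd$. By (i), $d$ vanishes almost everywhere, so accepted proposals contribute nothing to $Qd(q)$. Hence $d(q)\le\rho(q)\,d(q)$, where $\rho(q)$ is the probability of rejection. Since $\alpha>0$, we have $\rho(q)<1$, and so $d(q)=0$. ∎

## Appendix B: Counterexamples

Nothing in App. A depends on this appendix.

### B.1 Exceptional Initial Traces

We construct a density for which the chain can climb the integers forever.

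*Proof of Prop. 3.* **The density.** For integers $j,k\ge2$, let $I_{jk}=j+\frac12+(2^{-k-1},2^{-k})$. Let $X$ be the closure of the set of endpoints of these intervals, which is countable. We shall choose weights $1=W_1\le W_2\le\cdots$ and widths $0<\delta_j\le4^{-j}/W_j$. Define

$$v(y)=\begin{cases}\exp\big(-2^k(y-j-\tfrac12)^2\big)&\text{if }y\in I_{jk},\\ W_j&\text{if }|y-j|<\delta_j\text{ for some }j\ge2,\\ 1&\text{otherwise.}\end{cases}$$

Put $\ell(y)=\lceil1/(8\operatorname{dist}(y,X))\rceil$ for $y\notin X$, and $\ell(y)=1$ for $y\in X$. A trace with first entry $y$ has weight $v(y)$ if its length is $\ell(y)$, and weight $0$ otherwise. Since $\ell=1$ near the integers, the one-entry traces $[j]$ lie in $S$.

**The hypotheses.** Every infinite sequence has exactly one supported prefix, so $w$ is tree representable and $\mathsf{extend}$ always halts. We have $Z\le1+\sum_j2W_j\delta_j<\infty$ and $v\ge e^{-1/4}$, which give Assumption 1 and (C2).

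The set $X$, the points $j\pm\delta_j$ and the jumps of $\ell$ together form a closed countable set. Let $A$ consist of the traces whose first entry avoids it. This gives Assumption 2 and (C1).

Only the first component $f(y)$ of the force can be nonzero. On $A$, it equals $-2^{k+1}(y-j-\frac12)$ for $y\in I_{jk}$ and vanishes otherwise. So (C3) holds with $M=2$.

For (C4), consider the points $y\notin X$ with $\ell(y)\le n$. They lie at distance at least $1/(8n)$ from $X$. Hence only finitely many slopes $-2^{k+1}$ occur among them, and two such points in different components of $\mathbb R\setminus X$ are at least $1/(4n)$ apart. Together with $|f|\le2$, this gives $K_n<\infty$.

**The chain.** Take $L=2$ and $\epsilon=2^{-k/2}$, and start a step from $[j]$. Write $\mathbb P_{jk}$ and $\mathbb E_{jk}$ for its law and expectation. The first coordinates $y_1,y_2$ of $x_1,x_2$ satisfy

$$y_2=2y_1-j+2^{-k}f(y_1).$$

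Here $y_1$ is Gaussian, and $y_2=j+1$ for almost every $y_1\in I_{jk}$.

The acceptance probability is $\min\{1,G\,v(y_2)/W_j\}$, where $G\in(0,\infty)$ is a ratio of Gaussian densities. Neither $F$ nor $\ell$ depends on the weights and widths, so the law of $(y_2,G)$ does not either. Therefore

$$Q([j],\{[j+1]\})\ge a_{jk}:=\mathbb E_{jk}\big[\min\{1,G\}\,\mathbf 1_{\{y_2=j+1\}}\big]>0,$$

and $a_{jk}$ is independent of the choices still to be made.

For $i=2,3,\dots$ in turn, choose $W_i$ so large, and then $\delta_i$ so small, that for all $2\le k\le j\le i$,

$$\mathbb E_{ik}\min\{1,G\,W_{i-1}/W_i\}\le4^{-i}a_{ik},\qquad\mathbb P_{jk}\big(0<|y_2-i|<\delta_i\big)\le4^{-i}a_{jk}.$$

Both choices are possible by dominated convergence.

Let $j\ge k$. A proposal from $[j]$ that lies outside $\{[j],[j+1],\dots\}$ has either $v(y_2)\le W_{j-1}$ or $0<|y_2-i|<\delta_i$ for some $i\ge j$. The probability of making and accepting such a proposal is at most

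$$\Big(4^{-j}+\sum_{i\ge j}4^{-i}\Big)a_{jk}\le3\cdot4^{-j}a_{jk}.$$

So the first move away from $[j]$ goes to a larger integer, except with probability at most $3\cdot4^{-j}$.

The chain started at $[k]$ therefore stays on the integers forever with probability at least $1-3\sum_{j\ge k}4^{-j}\ge\frac34$. The integers are $\nu$-null, so $\|Q^t([k],\cdot)-\nu\|_{\mathrm{TV}}\ge\frac34$ for all $t$. ∎

### B.2 Termination

Suppose that Assumption 3 is read as saying only that $\tau<\infty$ almost surely under the product $\gamma$ of standard normals.

**Example.** Give weight $1$ to the trace $[y_1,\dots,y_n]$ if $n$ is the first index at which $\sum_{j\le n}(y_j^2-1)<0$, and weight $0$ to all other traces. Assumptions 1 and 2 and (C1)–(C4) hold, with $F=0$. Under $\gamma$ the partial sums form a centred random walk, so $\tau<\infty$ almost surely.

However, the appended coordinates of $x_1=x_0+\epsilon p_0$ have variance $1+\epsilon^2$. The corresponding walk has positive drift, and with positive probability it never becomes negative. So $\mathsf{extend}$ diverges with positive probability for every $\epsilon>0$.

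Under this reading, the algorithm need not generate a Markov chain. One can still define a kernel by counting divergent runs as rejections. For that kernel, Thm. 1 holds with the same proof. We now check that (2) still holds for almost every $q$. The proof of Thm. 2(ii) then applies to every $q$ from which a step halts with positive probability.

The only step to replace is Lem. 6, and Lem. 8 needs its conclusion only almost everywhere. Call a set of infinite states a *cylinder* if it is specified by finitely many coordinates and has positive Lebesgue measure in those coordinates. Let $E\subseteq S\cap\mathbb R^l$ be non-null. The conditions

$$x_0^{1..l}\in E,\qquad\|(x_0+Tp_0)^{1..m}-c\|\le r/2$$

define a cylinder on which $\tau(x_0)$ is bounded and $\bar x_L\in B$.

Suppose that $\tau(x_0),\dots,\tau(x_{i-1})$ are bounded on a cylinder $\Gamma$. On $\Gamma$, the map $(x_0,p_0)\mapsto(x_i,p_{i-1/2})$ acts as a volume-preserving bijection on a finite block of coordinates, and as $(a,b)\mapsto(a+i\epsilon b,b)$ on each remaining coordinate. So the image of $\Gamma$ is a cylinder. Since $\tau<\infty$ almost surely under $\gamma$, the part of this image where $\tau(x_i)\le n$ is a cylinder for large $n$. Its preimage is a cylinder inside $\Gamma$ on which $\tau(x_i)$ is also bounded.

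After $L$ rounds, we obtain a cylinder on which the step starts in $E$, halts, and proposes a point of $B$. Hence $\int_EQ(q,B)\,\nu(\mathrm dq)>0$. As $E$ was arbitrary, $Q(q,B)>0$ for $\nu$-almost every $q$, as required.
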